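# Testing degree heterogeneity in weighted directed networks with an unknown weight distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood ratio tests for degree heterogeneity in directed networks have been justified only for binary edges, so weighted data must first be thresholded. We prove that the Wilks phenomenon holds for weighted networks when the distribution of the weights is unknown and is fitted nonparametrically together with the $2n$ node parameters. We treat two extensions of the $p_0$ model: the exponential family with an unknown base measure, and the model that reduces to the $p_0$ model at every threshold. For testing equality of $r$ node parameters, $2\le r\le n$, the likelihood ratio statistic is asymptotically chi-square with $r-1$ degrees of freedom, although the fit may have more parameters than there are observations. The theorem covers average degrees down to $r^{1/2}$, up to logarithmic factors, and this order cannot be lowered. We also obtain the local power and show that, for growing $r$, a test that knows the weight distribution and all nuisance parameters does no better against random-sign alternatives. Finally, we quantify what thresholding loses and how much its outcome depends on the threshold.

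## 1 Introduction

The nodes of a directed network usually differ in how much they send and receive. The $p_0$ model gives node $i$ a sender parameter $\alpha_i$ and a receiver parameter $\beta_i$, and draws the edge from $i$ to $j$ independently with log-odds $\alpha_i+\beta_j$ (Holland and Leinhardt, 1981; Yan, Leng and Zhu, 2016). Whether a group of nodes is homogeneous is then the hypothesis $\alpha_1=\cdots=\alpha_r$.

Fienberg and Wasserman (1981) proposed a normal approximation for likelihood ratio tests of this kind. Yan et al. (2025) proved Wilks-type theorems for the $\beta$-model and the Bradley–Terry model, and Pan, Wang and Yan (2025) proved them for the $p_0$ model. Two of the three networks analysed by Pan, Wang and Yan are weighted and had to be made binary. They point out that this may lose information and that the conclusions may depend on the threshold, and they leave discrete and continuous weights as an open problem.

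One could answer by choosing a parametric family for the weights, as Hillar and Wibisono (2013), Yan, Zhao and Qin (2015) and Yan, Leng and Zhu (2016) do for estimation. But the family is rarely known, and a likelihood ratio test in a wrong family generally loses its chi-square limit (Kent, 1982). We therefore leave the weight distribution unspecified.

The two resulting models have regression counterparts. One is the exponential family with an unknown base measure (Rathouz and Gao, 2009; Luo and Tsai, 2012; Huang, 2014). The other is the proportional odds model (McCullagh, 1980; Murphy, Rossini and van der Vaart, 1997; Li et al., 2023). The likelihood theory in these papers, like the semiparametric Wilks theorem of Murphy and van der Vaart (1997), is for a fixed number of coefficients. Ning, Zhao and Liu (2017) allow a high-dimensional sparse coefficient vector by passing to a pairwise pseudo-likelihood. For networks with finitely many ordered outcomes, Muris, Pakel and Zhang (2025) estimate covariate effects by eliminating the node parameters. None of these results gives a test on a growing number of node parameters.

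Our contributions are the following.

1. In both models the nonparametric likelihood ratio statistic is asymptotically $\chi^2_{r-1}$, for fixed or increasing $r$. It has no tuning parameter, and on binary data it equals the statistic of Pan, Wang and Yan. In the second model no moment, tail or smoothness condition is imposed on the weights.
2. The result holds for average degree $D\gg (r^{1/2}+\log n)(\log n)^2$ and can fail for $D\ll r^{1/2}$. For binary edges and parameters of bounded spread, Pan, Wang and Yan need at least $D\gg n^{5/6}$.
3. We find the local power, prove an optimality property, and compute the loss from thresholding.

There are two main difficulties. First, with continuous weights the fitted distribution has $n(n-1)$ atoms, and the explicit approximate inverses of the information matrix used for binary networks do not apply. We replace them by a curvature inequality whose constants do not depend on the number of atoms. Second, for large $r$ the third-order terms of the likelihood are too large to be bounded in absolute value. They must be shown to cancel, including those that involve the fitted distribution. We borrow two devices: comparison with a pilot estimator built from the true parameters (Murphy, 1994), and sandwiching the statistic between two fits with frozen nuisance parameters (Murphy and van der Vaart, 1997).

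Section 2 states the results, Section 3 gives examples and treats thresholding, and Section 4 discusses limitations. Section 5 proves the theorems and Section 6 proves the supporting lemmas.

## 2 Main results

Let $a_{ij}\in\mathbb R$ be the weight of the edge from $i$ to $j$, an absent edge having weight zero. There are no self-loops, and sums over edges always omit $i=j$. Write $e=(i,j)$, $N=n(n-1)$, $\theta=(\alpha,\beta)\in\mathbb R^{2n}$ and $\pi_e=\alpha_i+\beta_j$.

The weights are independent with $a_e\sim P_{\pi_e,G}$, where $G$ is an unknown distribution on $\mathbb R$. We write $G(w)$ for its distribution function and $G\{w\}$ for its atoms.

**Model E (exponential family).**
$$P_{s,G}(dw)=e^{sw-\kappa_G(s)}G(dw),\qquad \kappa_G(s)=\log\int e^{sw}G(dw).$$

**Model T (threshold model).**
$$P_{s,G}\big((-\infty,w]\big)=F(s,G(w)),\qquad F(s,u)=\frac{u}{q_s(u)},\quad q_s(u)=u+e^s(1-u).$$

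In Model E the weighted degrees are sufficient for $\theta$ when $G$ is given. In Model T the log-odds of $\{a_{ij}>t\}$ are $\alpha_i+\beta_j-\operatorname{logit}G(t)$, so every thresholded network follows the $p_0$ model. Both are the $p_0$ model when $G$ is supported on $\{0,1\}$. In both, the triples $(\alpha+c,\beta-c,G)$ and $(\alpha-c,\beta,P_{c,G})$ give the same law as $(\alpha,\beta,G)$. We call such parameters *equivalent*.

For known numbers $\alpha_i^0$ we test
$$H_0:\ \alpha_1-\alpha_1^0=\cdots=\alpha_r-\alpha_r^0 .$$
The choice $\alpha^0=0$ is the homogeneous null. Let $\mathcal G$ be the set of distributions whose support is the set of observed weights. For $H\in\mathcal G$ put $\ell(\theta,H)=\sum_e\log P_{\pi_e,H}\{a_e\}$, and define
$$\Lambda=2\Big\{\sup_{\theta,\ H\in\mathcal G}\ell(\theta,H)-\sup_{\theta\in H_0,\ H\in\mathcal G}\ell(\theta,H)\Big\}.$$
Both maximizations are concave problems in suitable coordinates (Section 6.3). In Model T, $\Lambda$ depends only on the ranks of the weights.

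Sparsity is measured by
$$\rho=G(\mathbb R\setminus\{0\})\ \text{ in Model E},\qquad \rho=1-\max_wG\{w\}\ \text{ in Model T},\qquad D=n\rho .$$
The quantities $\theta$, $G$ and $r$ may all depend on $n$. Let $M\ge1$ be a constant.

**Condition 1.** $|\pi_e|\le M$ for all $e$.

This bounds only the spread of the $\pi_e$, since their level can be absorbed into $G$. In a sparse network, $D$ is then of the order of the expected number of edges at a node.

**Condition 2 (Model E only).** There are numbers $-M\le\pi_-\le0\le\pi_+\le M$ and $\gamma\in[0,2M]$ such that all $\pi_e$ lie in $[\pi_-,\pi_+]$, and at least $N/M$ of them lie within $\gamma$ of each endpoint. With $V(w)=\max(e^{\pi_-w},e^{\pi_+w})$,
$$\operatorname{Var}_G(w)\ge\rho/M,\qquad\int_{w\ne0}V(w)\,e^{(2\gamma+1/M)|w|}\,G(dw)\le M\rho .$$

**Theorem 1.** *Assume Condition 1, and in Model E also Condition 2. Let $2\le r\le n$, and suppose that*
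$$\varepsilon_n^2:=\frac{(r^{1/2}+\log n)(\log n)^2}{D}\to0. \tag{1}$$
*Then, under $H_0$, both suprema in $\Lambda$ are attained with probability tending to one, and*
$$\sup_t\big|\mathbb P(\Lambda\le t)-\mathbb P(\chi^2_{r-1}\le t)\big|\to0 .$$
*In particular:*

*(a) if $r\to\infty$, then $(\Lambda-r)/(2r)^{1/2}$ converges in distribution to $N(0,1)$;*

*(b) if $r$ is fixed, then $\Lambda$ converges in distribution to $\chi^2_{r-1}$.*

*In Model T, $M$ may grow with $n$, provided $e^{C_0M}\varepsilon_n\to0$ for a certain absolute constant $C_0$.*

Because the sequences are arbitrary, the convergence is uniform over the nuisance parameters allowed by the conditions. If $\rho$ is bounded away from zero, (1) holds for every $r\le n$. The next result shows that $r^{1/2}$ is the right order in (1).

**Proposition 1.** *Let the $a_e$ be independent Bernoulli$(\rho)$ variables with $\log n\ll n\rho\ll r^{1/2}$, and test the homogeneous null. Then $(\Lambda-r)/(2r)^{1/2}\to\infty$ in probability.*

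We turn to power. The Fisher information about $\pi_{ij}$ in one edge is
$$v_{ij}=\operatorname{Var}(a_{ij})\ \text{ in Model E},\qquad v_{ij}=\tfrac13\Big\{1-\sum_w\mathbb P(a_{ij}=w)^3\Big\}\ \text{ in Model T}. \tag{2}$$
Put $v_i=\sum_jv_{ij}$, $v_{n+j}=\sum_iv_{ij}$ and $\lambda=\min_c\sum_{i\le r}v_i(\alpha_i-c)^2$.

**Theorem 2.** *Assume the conditions of Theorem 1 with $M$ fixed, and let $\Lambda$ be the statistic for the homogeneous null.*

*(a) If $\lambda=O(r^{1/2})$ and $\max_{i,k\le r}|\alpha_i-\alpha_k|=O\big((\log n/D)^{1/2}\big)$, then*
$$\sup_t\big|\mathbb P(\Lambda\le t)-\mathbb P(\chi^2_{r-1}(\lambda)\le t)\big|\to0,$$
*where $\chi^2_{r-1}(\lambda)$ is noncentral chi-square.*

*(b) Let $r\to\infty$ and let $(\theta,G)$ satisfy the null. Consider the $2^r$ alternatives $\alpha_i\pm\eta$, $i\le r$, where $\eta^2\sum_{i\le r}v_i/(2r)^{1/2}\to c\in(0,\infty)$. The test that rejects when $\Lambda>r+z(2r)^{1/2}$ has limiting average power $1-\Phi(z-c)$. No test with limiting size at most $1-\Phi(z)$ at $(\theta,G)$ has larger limiting average power, even if it uses $\theta$, $G$ and $\eta$.*

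**Remark 1.** Transposing the network gives the same results for $\beta$. Our null specifies only differences of the $\alpha_i$, because their level is not identified when $G$ is unknown. The specified null of Pan, Wang and Yan also fixes $\alpha_1+\beta_n$, and is a different hypothesis.

## 3 Examples

### 3.1 Weight distributions

Model T allows every nondegenerate $G$, whether discrete, continuous, mixed or heavy-tailed.

For Model E, let $G=(1-\rho_n)\delta_0+\rho_nG_1$, where $G_1$ is fixed and nondegenerate and $\rho_n\in(0,1]$. Suppose $G_1$ has all exponential moments, as bounded, Poisson and Gaussian laws do. Then Condition 2 holds whenever $|\pi_e|\le M_0$: take $\pi_\pm=\pm M_0$, $\gamma=2M_0$ and $M$ large.

For geometric, exponential or gamma weights the natural parameter space is a half-line. Suppose, for instance, that the $\alpha_i$ and the $\beta_j$ are equally spaced over two fixed closed intervals, whose sum contains zero and lies in the interior of that space. Then Condition 2 holds with a small $\gamma$.

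The same statistic $\Lambda$ is used in all these cases of Model E.

### 3.2 Thresholding

In Model T, let $\Lambda_t$ be the $p_0$ likelihood ratio statistic of the binary network $1\{a_{ij}>t\}$. Define $\lambda_t$ like $\lambda$, with $v_{ij}$ replaced by $v_{ij}(t)=\mathbb P(a_{ij}\le t)\,\mathbb P(a_{ij}>t)$.

**Corollary 1.** *In Model T with $M$ fixed, consider nonrandom thresholds $t$, possibly depending on $n$, for which (1) holds with $D$ replaced by $n\min\{G(t),1-G(t)\}$.*

*(a) Under the alternatives of Theorem 2(a), $\Lambda_t$ is asymptotically $\chi^2_{r-1}(\lambda_t)$, and $\lambda_t\le\lambda$. Moreover:*

- *If $G$ is continuous, then $\lambda_t\le3\lambda/4$.*
- *If $G$ is continuous and the $\beta_j$ are equally spaced over an interval of length $L$, then $\lambda_t\le(3/L+o(1))\lambda$.*
- *If the weights are nonnegative and $G\{0\}\to1$, then $\lambda_t=(1+o(1))\lambda\{1-G(t)\}/\rho$.*

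*(b) Under $H_0$ with $r\to\infty$, and for two such thresholds $s<t$, every subsequential limit of $(\Lambda_s-r,\Lambda_t-r)/(2r)^{1/2}$ is bivariate normal with standard marginals. Its correlation lies between $0$ and*
$$\limsup\frac{G(s)\{1-G(t)\}}{G(t)\{1-G(s)\}}.$$

So with continuous weights every threshold discards at least a quarter of the information, and nearly all of it when the receivers are very heterogeneous. The ratio $3/4$ is the classical efficiency of the sign test for logistic data. In a sparse network from Model T, the rule "at least once" loses nothing asymptotically, while a higher threshold loses information in proportion to the edges it removes. Two thresholds whose densities have different orders give asymptotically independent tests.

## 4 Discussion

In both models, not knowing the weight distribution changes neither the null limit of the test nor its local power.

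Several questions remain. A logarithmic gap separates (1) from Proposition 1. The spread of the node parameters is bounded in Model E, and we have not optimized $C_0$ in Model T. The proofs use independent edges and additive node effects, so reciprocity and community structure are not covered. All results are asymptotic, and we report no simulations.

## 5 Appendix

We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on $M$ and on the constants in the hypotheses of Theorem 2. In Model T under $H_0$, every such constant is at most $e^{C'M}$ with $C'$ absolute. This includes the constants in the moment bounds behind $O_p$ terms, so the last sentence of Theorem 1 needs no separate proof. "With high probability" means with probability tending to one.

Set $\pi_\pm=\pm M$ in Model T, and in both models put
$$\delta=(\log n/D)^{1/2},\qquad\tau=1/(16M),\qquad I=[\pi_--\tau,\pi_++\tau].$$
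Note that $n^{-1/2}\le\delta$, $D\delta^2=\log n$ and $\rho\delta^2=\log n/n$.

Let $p_s=dP_{s,G}/dG$, and let $\psi_e(s,H)$ be the score for $s$ in $P_{s,H}$, evaluated at $a_e$:
$$\begin{aligned}
\text{Model E:}\quad&p_s(w)=e^{sw-\kappa_G(s)},&&\psi_e(s,H)=a_e-\kappa_H'(s);\\
\text{Model T:}\quad&p_s(w)=\frac{e^s}{q_s(G(w))\,q_s(G(w-))},&&\psi_e(s,H)=F(s,H(a_e))+F(s,H(a_e-))-1.
\end{aligned}$$
Write $\psi_e$, $-J_e$ and $L_e$ for the values of $\psi_e(s,G)$ and its first two derivatives at $s=\pi_e$.

For a signed measure $H$ we use two seminorms. In Model T, $\|H\|_*=\sup_w|H(w)|$ and $\|H\|_{**}$ is the total variation norm. In Model E,
$$\|H\|_*=\|H\|_{**}=\max_{0\le k\le2}\sup_{s\in I}\Big|\int w^ke^{sw}H(dw)\Big|.$$

**Lemma 1.** *We have $\mathbb E\psi_e=0$, $\mathbb E\psi_e^2=\mathbb EJ_e=v_e\asymp\rho$, and $\mathbb E|\psi_e|^k\le k!\,C^k\rho$ for $k\ge1$. For $s\in I$ and distributions $H$ with $\|H-G\|_*$ sufficiently small,*
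$$|\partial_s^k\psi_e(s,G)|\lesssim\rho\quad(k=1,2,3),\qquad-\partial_s\psi_e(s,G)\gtrsim J_e,$$
$$|\partial_s^k\psi_e(s,H)-\partial_s^k\psi_e(s,G)|\lesssim\|H-G\|_*\quad(k=0,1).$$

### 5.1 Proofs for Theorem 1 and Theorem 2(a)

We treat the two statements together. Write $\alpha_i=\alpha_i^0+c+h_i$ for $i\le r$, with $\sum_{i\le r}h_i=0$. In Theorem 1, $h=0$. In Theorem 2(a), $\alpha^0=0$, $\|h\|_\infty\lesssim\delta$ and $\|h\|_2^2\lesssim r^{1/2}/D$.

Define
$$U_i=\sum_j\psi_{ij},\qquad x_i=\frac{U_i}{v_i},\qquad y_j=\frac{\sum_i\psi_{ij}}{v_{n+j}},\qquad\bar x=\frac{\sum_{i\le r}v_i(x_i+h_i)}{\sum_{i\le r}v_i}.$$
Let $x_i^0=\bar x-h_i$ for $i\le r$ and $x_i^0=x_i$ for $i>r$. The symbol $\tilde x$ stands for $x$ in the unrestricted problem and for $x^0$ in the restricted one. Put $\bar\theta=(\alpha+\tilde x,\beta+y)$ and $\bar\pi_e=\pi_e+\tilde x_i+y_j$. In the restricted problem, $\bar\theta$ satisfies $H_0$.

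Let $\nu$ be the empirical distribution of the weights, and define the pilot $\bar G\in\mathcal G$ by
$$p^*=\frac1N\sum_ep_{\pi_e},\qquad\check G(dw)=\frac{\nu(dw)}{p^*(w)},\qquad Z=\check G(\mathbb R),\qquad\bar G=\check G/Z.$$
Then $\mathbb E\check G=G$.

Call an array $c(\pi_e,a_e)$ *regular* if $c$ is a nonrandom function that is bounded, and Lipschitz in its first argument, with constants $\lesssim1$. By Lemma 1, $J_e/\rho$ and $L_e/\rho$ are regular. The next three lemmas require only $\delta\to0$.

**Lemma 2.** *With high probability the following hold for all $i,j$.*

*(i) We have $|\tilde x_i|+|y_j|\lesssim\delta$, $|\bar x|\lesssim r^{-1/2}\delta$, and*
$$\Big|\sum_jJ_{ij}-v_i\Big|+\Big|\sum_iJ_{ij}-v_{n+j}\Big|\lesssim D\delta,\qquad|Z-1|+\|\bar G-G\|_*\lesssim\rho\delta^2 .$$

*(ii) For $m\in\{r,n\}$,*
$$\Big|\sum_jc_{ij}y_j\Big|\lesssim n^{1/2}\delta,\qquad\Big|\sum_{i\le m}c_{ij}\tilde x_i\Big|\lesssim m^{1/2}\delta .$$
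*For a given regular array, this holds simultaneously for all $c_e=c(\pi_e,a_e)1\{a_e\ge t\}$ and $c_e=c(\pi_e,a_e)1\{a_e>t\}$, $t\ge-\infty$. It also holds simultaneously for all $c_e=f(\pi_e)$ with $|f|+|f'|\le1$ on $I$.*

Lemmas 1 and 2 and a first-order expansion give
$$\sum_j\psi_{ij}(\pi_{ij}+u+y_j+\zeta_{n+j},H)=U_i-v_iu+O(\log n) \tag{3}$$
whenever $|u|\lesssim\delta$, $\max_j|\zeta_{n+j}|\lesssim\delta^2$ and $\|H-G\|_*\lesssim\rho\delta^2$. The analogous formula holds for columns, with $\tilde x$ in place of $y$.

Call $\zeta\in\mathbb R^{2n}$ *admissible* if each of its halves, $(\zeta_i)_{i\le n}$ and $(\zeta_{n+j})_{j\le n}$, has maximum minus minimum at most $\tau/4$. Let $S=\nabla_\theta\ell(\bar\theta,\bar G)$. The following curvature inequality is the main step.

**Lemma 3.** *With high probability the following holds for every admissible $\zeta$ and every maximizer $H$ of $\ell(\bar\theta+\zeta,\cdot)$ over $\mathcal G$. After passing to an equivalent parameter, there is a number $A\ge0$ with*
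$$\|\zeta\|_2\lesssim n^{1/2}A,\qquad\|H-\bar G\|_{**}\lesssim\rho A,$$
$$\ell(\bar\theta+\zeta,H)-\ell(\bar\theta,\bar G)\le S^\top\zeta+N\rho\,(C\delta^2A-A^2/C).$$

**Lemma 4.** *With high probability, the unrestricted and the restricted problems each have a maximizer $(\bar\theta+\zeta,\widehat G)$ with $\|\zeta\|_\infty\lesssim\delta^2$ and $\|\widehat G-\bar G\|_{**}\lesssim\rho\delta^2$.*

*Proof of Theorem 1 and Theorem 2(a).* Steps 1–3 show that
$$\Lambda=Q+O_p(r^{1/2}\varepsilon_n),\qquad Q=\sum_{i\le r}v_i(x_i+h_i-\bar x)^2, \tag{4}$$
and Step 4 finds the law of $Q$. Call a term *negligible* if it is $O_p(r^{1/2}\varepsilon_n)$. The quantities $rD\delta^4$, $r^{1/2}D\delta^3$ and $\|h\|_1\log n$ are negligible.

**Step 1. Freezing the nuisance parameters.** Let $(\widehat\beta,\widehat G)$ come from either fit in Lemma 4, so that $\widehat\beta_j=\beta_j+y_j+\zeta_{n+j}$. For $u\in\mathbb R^r$ put
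$$T(u)=\sum_{i\le r}\sum_j\int_0^{u_i}\psi_{ij}(\alpha_i+t+\widehat\beta_j,\widehat G)\,dt.$$
Up to a constant, this is the log-likelihood as a function of the tested parameters $\alpha_i+u_i$, with all other parameters held at their fitted values.

Let $\hat u$ and $\hat u^0$ be the unrestricted and restricted fitted values of $u$. By optimality of the two fits, $2\{T(\hat u)-T(\hat u^0)\}$ is an upper bound for $\Lambda$ when $T$ is built from the unrestricted fit, and a lower bound when it is built from the restricted fit. It is therefore enough to prove (4) for this difference, for both versions of $T$.

Write $T=T_0+W$ with $T_0(u)=\sum_{i\le r}(U_iu_i-v_iu_i^2/2)$. The first $r$ coordinates of $x$ maximize $T_0$, and those of $x^0$ maximize it subject to $H_0$. Lemma 4 thus gives
$$2\{T_0(\hat u)-T_0(\hat u^0)\}=Q+O(rD\delta^4).$$
By (3), the partial derivatives of $W$ are $O(\log n)$ for $\|u\|_\infty\lesssim\delta$, and $W(0)=0$. Also
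$$\|\hat u^0\|_1\lesssim r^{1/2}\delta+\|h\|_1+r\delta^2,\qquad\|\hat u-x\|_1\lesssim r\delta^2 .$$
Hence $W(\hat u^0)$ and $W(\hat u)-W(x)$ are negligible. It remains to bound $W(x)$.

**Step 2. Third-order terms.** Put $b_e=\psi_e(\pi_e,\widehat G)-\psi_e$. By Lemma 1, for $|t|\lesssim\delta$ the integrand of $T$ equals
$$\psi_e-J_e(t+y_j+\zeta_{n+j})+\tfrac12L_e(t+y_j)^2+b_e+O(\rho\delta^3).$$
Integrating gives $W(x)=W_1+W_2-W_3+W_4+O(rD\delta^4)$, where, with $i\le r$ throughout,
$$W_1=\sum_{i,j}\Big\{-J_{ij}x_i\zeta_{n+j}+\tfrac12L_{ij}x_iy_j^2+\tfrac12L_{ij}x_i^2y_j\Big\},$$
$$W_2=\sum_i\Big\{-\tfrac12x_i^2\Big(\sum_jJ_{ij}-v_i\Big)+\tfrac16x_i^3\sum_jL_{ij}\Big\},\qquad W_3=\sum_{i,j}J_{ij}x_iy_j,\qquad W_4=\sum_{i,j}x_ib_{ij}.$$

In $W_1$, apply Lemma 2(ii) to the sum over $i$ in the first two terms and to the sum over $j$ in the third. This gives
$$|W_1|\lesssim\rho\delta^3(nr^{1/2}+rn^{1/2})\lesssim r^{1/2}D\delta^3 .$$

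The summands of $W_2$ are independent. Rosenthal's inequality gives $\mathbb E|x_i|^k\lesssim D^{-k/2}$ for $k\le8$. The centred sums of $J_{ij}$ and of $L_{ij}$ over $j$ have $L^4$ norm $\lesssim n^{1/2}\rho$. By independence of the edges,
$$\mathbb Ex_i^3=O(D^{-2}),\qquad\mathbb E\Big\{x_i^2\Big(\sum_jJ_{ij}-v_i\Big)\Big\}=v_i^{-2}\sum_j\operatorname{Cov}(\psi_{ij}^2,J_{ij})=O(1/n).$$
So each summand has mean and second moment $O(1/D)$. Thus $W_2=O_p(r/D+(r/D)^{1/2})$, which is negligible.

In Model E, $b_e=f(\pi_e)$ with $f=\kappa_G'-\kappa_{\widehat G}'$ and $|f|+|f'|\lesssim\rho\delta^2$. Lemma 2(ii) gives $|W_4|\lesssim r^{1/2}D\delta^3$.

In Model T,
$$b_e=c_e^+(\widehat G-G)(a_e)+c_e^-(\widehat G-G)(a_e-)+O(\rho^2\delta^4),$$
where $c_e^+=\partial_uF(\pi_e,G(a_e))$ and $c_e^-=\partial_uF(\pi_e,G(a_e-))$ are regular. The remainder contributes $O(rD\delta^4)$ to $W_4$.

Split $\widehat G-G=(\widehat G-\check G)+(\check G-G)$. The first part has total variation $\lesssim\rho\delta^2$, and its value at $a_e$ is $\int1\{a_e\ge t\}\,d(\widehat G-\check G)(t)$; for the left limit the inequality is strict. By Lemma 2(ii) it contributes $O(r^{1/2}D\delta^3)$. Denote the contribution of $\check G-G$ by $W_5$.

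**Step 3. The terms $W_3$ and $W_5$.** Write $\check G-G=\sum_l\Gamma_l$, where $\Gamma_l(t)$ is the centred version of $N^{-1}\sum_j1\{a_{lj}\le t\}/p^*(a_{lj})$. Then $\mathbb E\Gamma_l(t)^2\lesssim n^{-3}$. Both terms have the form $\sum_{i\le r}\sum_{l\le n}x_ik_{il}$, with
$$k_{il}=\sum_j\frac{J_{ij}\psi_{lj}}{v_{n+j}}\quad\text{for }W_3,\qquad k_{il}=\sum_j\{c_{ij}^+\Gamma_l(a_{ij})+c_{ij}^-\Gamma_l(a_{ij}-)\}\quad\text{for }W_5 .$$

Let $\mathbb E_l$ denote conditional expectation given row $l$. For $l\ne i$, in both cases,
$$\mathbb E_ik_{il}=0,\qquad\mathbb E_ik_{il}^2\lesssim1/n,\qquad\|\mathbb E_l(x_ik_{il})\|_{L^2}\lesssim n^{-3/2}.$$
The second bound follows from independence over $j$ for $W_3$, and from Minkowski's inequality for $W_5$. For the third, only the term $\psi_{ij}/v_i$ of $x_i$ is conditionally correlated with the $j$th summand of $k_{il}$, and $\mathbb E|\psi_{ij}|\lesssim\rho$. This gives the bound $D^{-2}\rho^2D^{1/2}$ for $W_3$ and $D^{-1}n\rho\,n^{-3/2}$ for $W_5$.

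The variables $x_ik_{il}-\mathbb E_l(x_ik_{il})$ have conditional mean zero given either row. They are therefore uncorrelated for distinct unordered pairs $\{i,l\}$, and their sum has second moment $\lesssim rn/(nD)=r/D$. The variables $\sum_{i\le r,\,i\ne l}\mathbb E_l(x_ik_{il})$ are centred and independent over $l$. Their sum has second moment $\lesssim r^2/n^2\le r/D$.

It remains to treat $l=i$. For $W_3$, the variables $x_ik_{ii}$ are independent, with mean
$$v_i^{-1}\sum_j\mathbb E(J_{ij}\psi_{ij}^2)/v_{n+j}=O(1/n).$$
Their second moment is $O(1/D)$, because $|k_{ii}|\lesssim n^{-1}\sum_j|\psi_{ij}|$. For $W_5$, inequality (6) below gives $|k_{ii}|\lesssim(\log n/n)^{1/2}$ for all $i$ with high probability. The diagonal sum is then $O(r^{1/2}\delta(\log n)^{1/2})$. All these terms are negligible, which proves (4).

**Step 4. The law of $Q$.** The variables $X_i=v_i^{1/2}x_i$ are independent and standardized. They are asymptotically normal, satisfy $\mathbb EX_i^4=3+O(1/D)$, and have bounded eighth moments. Let $\Pi$ be the projection orthogonal to $(v_i^{1/2})_{i\le r}$. Then $Q=\|\Pi X+b\|_2^2$, where $b=\Pi(v_i^{1/2}h_i)_{i\le r}$. We have $b=0$ in Theorem 1 and $\|b\|_2^2=\lambda$ in Theorem 2(a).

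Pass to a subsequence. If $r$ is constant, we may assume that $\Pi$ and $b$ converge, and the central limit theorem applies. If $r\to\infty$, then
$$Q=\sum_{i\le r}X_i^2+\|b\|_2^2+O_p(1+\|b\|_2).$$
Lyapunov's theorem shows that $(Q-r-\|b\|_2^2)/(2r)^{1/2}$ is asymptotically $N(0,1)$, and the same is true with $Q$ replaced by $\chi^2_{r-1}(\|b\|_2^2)$. The limits are continuous, so (4) gives convergence in Kolmogorov distance. ∎

### 5.2 Proof for Theorem 2(b)

Here $\eta\asymp r^{-1/4}D^{-1/2}$, and the alternatives satisfy the conditions with a larger $M$. Also $v_i=(1+o(1))v_1$ for $i\le r$, uniformly over the null and the alternatives. Hence $\lambda/(2r)^{1/2}\to c$ uniformly over sign vectors whose sum is at most $r^{3/4}$ in modulus. These are almost all sign vectors, so part (a) gives the power of $\Lambda$.

For the upper bound we use the standard mixture argument (Ingster and Suslina, 2003). Expectations are under the null. Let $R_e(u)=p_{\pi_e+u}(a_e)/p_{\pi_e}(a_e)$. For $|u|\le\tau$, its first three derivatives have $L^2$ norm $\lesssim\rho^{1/2}$, and $R_e'(0)=\psi_e$. So for $u,u'\in\{\pm\eta\}$,
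$$\mathbb ER_e(u)R_e(u')=1+v_euu'+c_euu'(u+u')+O(\rho\eta^4),\qquad|c_e|\lesssim\rho .$$

Put $\mathcal L_i=\tfrac12\{\prod_jR_{ij}(\eta)+\prod_jR_{ij}(-\eta)\}$ and $t_i=v_i\eta^2=(c+o(1))(2/r)^{1/2}$. Multiplying over $j$ and averaging over the signs gives
$$\mathbb E\mathcal L_i^2=1+t_i^2/2+O(t_i^4+D^2\eta^6+D\eta^4)=1+t_i^2/2+o(1/r).$$
When $\pi_e$ is shifted by $u$, the variable $\psi_e$ has mean $uv_e+O(\rho u^2)$ and variance $v_e+u\,\mathbb E\psi_e^3+O(\rho u^2)$. Averaging over $u=\pm\eta$ gives $\mathbb E\mathcal L_i(X_i^2-1)=(1+o(1))t_i$. Since $\operatorname{Var}X_i^2\to2$,
$$\mathbb E\{\mathcal L_i-1-t_i(X_i^2-1)/2\}^2=o(1/r)$$
uniformly in $i$.

It follows that $\sum_i(\mathcal L_i-1)$ is asymptotically $N(0,c^2)$, while $\sum_i(\mathcal L_i-1)^2\to c^2$ and $\max_i|\mathcal L_i-1|\to0$ in probability. The log-likelihood ratio $\sum_i\log\mathcal L_i$ of the uniform mixture is therefore asymptotically $N(-c^2/2,c^2)$. The Neyman–Pearson lemma and Le Cam's third lemma give the bound $1-\Phi(z-c)$. ∎

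### 5.3 Proofs for Proposition 1 and Corollary 1

*Proof of Proposition 1.* Here $\rho=o(1/D)$, since $D^2\ll r\le n$. Let $d_i$ be the out-degrees and $\bar d$ their mean over $i\le r$. By Lemma 4, with high probability the restricted fit exists, and it gives each tested node a probability $\hat p_j\lesssim\rho$ of linking to $j$. Put $m_i=\sum_{j\ne i}\hat p_j$. The likelihood equations give $\sum_{i\le r}m_i=r\bar d$, and hence $|m_i-\bar d|\lesssim\rho$.

Adding $u$ to the fitted $\alpha_i$ changes the log-likelihood by at least $d_iu-m_i(e^u-1)$. Optimizing in $u$, and using $\log(\bar d/m_i)\ge1-m_i/\bar d$, we get
$$\Lambda\ge2\sum_{i\le r}d_i\log\frac{d_i}{\bar d}-\frac2{\bar d}\sum_{i\le r}(d_i-\bar d)(m_i-\bar d).$$
The last term is $O_p(r\rho D^{-1/2})=o_p(r/D)$.

Let $m=(n-1)\rho$ and $g(d)=2\{d\log(d/m)-d+m\}$. The first term equals $\sum_{i\le r}g(d_i)-rg(\bar d)$. Since $0\le g(d)\le2(d-m)^2/m$, we have $rg(\bar d)=O_p(1)$ and $\operatorname{Var}g(d_i)=O(1)$. For $u\ge-1$,
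$$(1+u)\log(1+u)-u=u^2/2-u^3/6+u^4/12+O(|u|^5).$$
This gives $\mathbb Eg(d_i)=1+(1+o(1))/(6m)$, the correction familiar from Williams (1976). Thus $\Lambda-r\ge(1+o_p(1))r/(6D)+O_p(r^{1/2})$, and $r/D\gg r^{1/2}$. ∎

*Proof of Corollary 1.* The thresholded network follows Model T with a two-point baseline, so Theorem 2(a) and (4) apply to it. Formula (2) gives $v_{ij}(t)\le v_{ij}$.

For continuous $G$ we have $v_{ij}=1/3$ and $v_{ij}(t)\le1/4$. As a function of $\beta_j$, $v_{ij}(t)$ is a logistic density, so equally spaced $\beta_j$ give $\sum_jv_{ij}(t)\le n/L+1$. In the sparse case, $v_{ij}\sim e^{\pi_{ij}}\rho$ and $v_{ij}(t)\sim e^{\pi_{ij}}\{1-G(t)\}$ uniformly. This proves (a).

For (b), let $\varrho$ be the ratio inside the limit superior. The indicators $1\{a_{ij}>s\}$ and $1\{a_{ij}>t\}$ have correlation exactly $\varrho^{1/2}$. By Cauchy–Schwarz, the standardized degrees $X_i(s)$ and $X_i(t)$ have correlation $\varrho_i\in[0,\varrho^{1/2}]$. Their fourth cumulants tend to zero, so $\operatorname{Cov}\{X_i(s)^2,X_i(t)^2\}=2\varrho_i^2+o(1)$. Now use (4) and the bivariate Lyapunov theorem. ∎

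## 6 Proofs of the supporting lemmas

### 6.1 Proof of Lemma 1

*Model E.* For $s\in I$ and $k\le4$ we have $|w|^ke^{sw}\lesssim V(w)e^{2\tau|w|}$. Condition 2 and Jensen's inequality give $|\kappa_G|\lesssim1$ on $I$. Hence $p_s(w)\asymp e^{sw}$ and
$$V(w)e^{-\gamma|w|}\lesssim p^*(w)\lesssim V(w). \tag{5}$$
All the upper bounds now follow from Condition 2, on writing cumulants in terms of moments.

The region $|w|>B$ contributes $O(\rho e^{-\tau B})$ to the moments of $G$ of orders $0,1,2$. So we can fix a constant $B$ such that $G[-B,B]\ge3/4$ and $G$ conditioned on $[-B,B]$ has variance at least $\rho/(2M)$. For $s\in I$, $P_{s,G}$ dominates a constant multiple of this conditional law. Hence $\kappa_G''\gtrsim\rho$ on $I$.

*Model T.* Generate $a_e$ from a uniform variable $Y$ by the quantile transform. Let $l\le u$ be the left limit and the value of its distribution function at $a_e$. Given $a_e$, the variable $Y$ is uniform on $[l,u]$. Therefore
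$$\psi_e=u+l-1=\mathbb E(2Y-1\mid a_e),$$
$$J_e=u(1-u)+l(1-l)=2\,\mathbb E\{Y(1-Y)\mid a_e\}-(u-l)^2/3 .$$
These give the moment identities and (2). Since $e^{-|s|}\le p_s\le e^{|s|}$, we get $v_e\asymp\rho$.

We always have $|\psi_e|\le1$. On the largest atom of $G$ we have $|\psi_e|\lesssim\rho$, and its complement has probability $\lesssim\rho$. So $\mathbb E|\psi_e|^k\lesssim\rho$.

Finally, $F(s,u)=\mu(\operatorname{logit}u-s)$, where $\mu(x)=e^x/(1+e^x)$. The remaining bounds follow from $G(w)\{1-G(w)\}\le\rho$, from $|\mu''|,|\mu'''|\le\mu'$, and from the smoothness of $F$ on $I\times[0,1]$. ∎

### 6.2 Proof of Lemma 2

We use a standard inequality. Let $Y_1,\dots,Y_m$ be independent with $m\le n^2$, and let $|f_k|\le b_k$. With probability at least $1-n^{-3}$,
$$\sup_{\mathcal H}\Big|\sum_k\big[f_k(Y_k)1\{Y_k\in\mathcal H\}-\mathbb Ef_k(Y_k)1\{Y_k\in\mathcal H\}\big]\Big|\lesssim\|b\|_2(\log n)^{1/2}, \tag{6}$$
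where $\mathcal H$ ranges over half-lines and $\mathbb R$. Indeed, these sets cut out at most $2m+2$ subsets of the sample. Symmetrization and the sub-Gaussian maximal inequality then bound the mean, and the bounded differences inequality bounds the deviation (Boucheron, Lugosi and Massart, 2013).

Bernstein's inequality and Lemma 1 give the bounds on $x_i$, $y_j$ and the sums of $J_{ij}$. They also give $|\sum_{i\le r}U_i|\lesssim r^{1/2}D\delta$.

*Part (ii) for $x$ and $y$.* Fix $j$ and write $x_i=\psi_{ij}/v_i+x_i^{(j)}$. Given column $j$, the coefficients $(c_{ij})_i$ are fixed, and they take at most $n$ vector values as $t$ varies. Bernstein's inequality, applied conditionally, and a union bound give
$$\Big|\sum_{i\le m}c_{ij}x_i^{(j)}\Big|\lesssim m^{1/2}\delta+\delta^2 .$$
The remaining part is bounded by
$$\sum_{i\le m}|\psi_{ij}|/v_i\lesssim(m\rho+\log n)/D\lesssim m^{1/2}\delta .$$
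The same argument applies to the coefficients $1\{\pi_e\ge t\}$. It therefore applies to $f(\pi_e)=f(\pi_-)+\int_{\pi_-}^{\pi_+}f'(t)1\{\pi_e\ge t\}\,dt$. The proof for $y$ is symmetric.

*The bounds for $x^0$.* Suppose $h\neq0$. For $i\le r$, $\pi_{ij}-h_i$ does not depend on $i$. The map $s\mapsto P_{s,G}$ is Lipschitz in total variation, so $\mathbb Ec_{ij}$ is a bounded Lipschitz function of $\pi_{ij}$. Since $\sum_ih_i=0$,
$$\Big|\sum_{i\le r}h_i\,\mathbb Ec_{ij}\Big|\lesssim\|h\|_2^2+\|h\|_\infty\lesssim r^{1/2}\delta .$$
By (6), $\sum_{i\le r}h_i(c_{ij}-\mathbb Ec_{ij})$ obeys the same bound. Taking $c_e=J_e/\rho$ in the display and summing over $j$ gives $|\sum_{i\le r}v_ih_i|\lesssim r^{1/2}D\delta$. So $|\bar x|\lesssim r^{-1/2}\delta$, whether or not $h=0$, and all the claims for $x^0$ follow.

*The pilot.* In Model T apply (6). In Model E, $\operatorname{Var}\int f\,d\check G\le N^{-1}\int(f^2/p^*)\,dG$. By (5) and Condition 2, this is $O(1/N)$ for $f=w^ke^{sw}$, $k\le3$, $s\in I$. The supremum over $s\in I$ is at most the modulus at $s=0$ plus the integral of the modulus of the derivative in $s$. Hence $\mathbb E\|\check G-G\|_*\lesssim1/n$. Markov's inequality and $|Z-1|\le\|\check G-G\|_*$ finish the proof. ∎

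### 6.3 Proof of Lemma 3

Let $w_1<\dots<w_K$ be the observed values. Let $C_k$ be the set of edges with weight $w_k$, and $N_k=|C_k|$. Use the coordinates $\omega_k=\log H\{w_k\}$ in Model E. In Model T use $\omega_k=\operatorname{logit}H(w_k)$, with $\omega_0=-\infty$ and $\omega_K=\infty$. Then $P_{s,H}\{w_k\}$ equals, respectively,
$$\frac{e^{sw_k+\omega_k}}{\sum_le^{sw_l+\omega_l}}\qquad\text{and}\qquad\mu(\omega_k-s)\,\mu(s-\omega_{k-1})\,\{1-e^{-(\omega_k-\omega_{k-1})}\}. \tag{7}$$
In both models, therefore, $\ell$ is concave in $(\theta,\omega)$.

Put $z_e=\zeta_i+\zeta_{n+j}$ and $\pi_e^1=\bar\pi_e+z_e$. Let $\xi=\omega-\bar\omega$, where $\bar\omega$ corresponds to $\bar G$. Let $\ell(t)$ be the log-likelihood at $(\bar\theta+t\zeta,\bar\omega+t\xi)$, $0\le t\le1$. We will find $A$ that satisfies the two norm bounds of the lemma and
$$-\ell''(t)\gtrsim N\rho A^2,\qquad|\ell'(0)-S^\top\zeta|\lesssim N\rho\delta^2A. \tag{8}$$
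Taylor's formula then proves the lemma.

We first choose the equivalent parameter in which both halves of $\zeta$ sum to zero. Then $\sum_ez_e=0$, and $|\pi_e^1-\pi_e|\le\tau$ for large $n$.

#### Model E

With high probability,
$$\int_{w\ne0}e^{(2\gamma+8\tau)|w|}\,\nu(dw)\lesssim\rho. \tag{9}$$
Indeed, $8\tau=1/(2M)$, so by Condition 2 each summand has first and $(1+c)$th moments $\lesssim\rho$, with $c=1/(10M^2)$. By the von Bahr–Esseen inequality, the centred average has $(1+c)$th moment $\lesssim N^{-c}\rho=o(\rho^{1+c})$.

Let $m_0$ be $\bar G$ conditioned on $[-B,B]$, with $B$ as in Section 6.1. By the variance bound in Section 6.2, the truncated moments of $\bar G$ and $G$ differ by $O_p(1/n)=o_p(\rho)$. So $\bar G[-B,B]\ge1/2$ and $\operatorname{Var}_{m_0}(w)\gtrsim\rho$ with high probability.

**Step 1. A crude bound on $H$.** The likelihood equations for $H$ say that $\nu=N^{-1}\sum_eP_{\pi_e^1,H}$. That is,
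$$\nu=p^1H,\qquad p^1(w)=\frac1N\sum_ee^{\pi_e^1w-\kappa_H(\pi_e^1)} .$$
Hence $N^{-1}\sum_e|\kappa_H'(\pi_e^1)|\le\int|w|\,d\nu\lesssim1$. Since $\kappa_H'$ is increasing, there is a subinterval of $I$ that contains all but $N/(2M)$ of the $\pi_e^1$ and on which $|\kappa_H'|\lesssim1$. On it, $\kappa_H=c_0+O(1)$ for some $c_0$.

By Condition 2, this subinterval contains at least $N/(2M)$ of the $\pi_e^1$ within $\gamma+\tau$ of each of $\pi_\pm$. Therefore $p^1(w)\gtrsim e^{-c_0}V(w)e^{-(\gamma+\tau)|w|}$. For $s$ within $\tau$ of $I$, (9) now gives
$$e^{\kappa_H(s)}=\int\frac{e^{sw}}{p^1(w)}\,\nu(dw)\lesssim e^{c_0}.$$
Convexity then yields $\kappa_H=c_0+O(1)$ on all of $I$, and $\kappa_H(0)=0$ yields $c_0=O(1)$. Since $\xi=\log(Zp^*/p^1)$, we conclude that
$$|\xi(w)|\le C+\tau|w|. \tag{10}$$

**Step 2. Curvature.** We have $-\ell''(t)=\sum_e\operatorname{Var}\{z_ew+\xi(w)\}$, each variance being taken under the law of edge $e$ at the point $t$. The log-normalizing constant of that law is convex in $t$ and bounded at $t=0,1$. By (10), the law therefore dominates a constant multiple of the measure $m_e=e^{\pi_ew-2\tau|w|}\bar G$. Define $A\ge0$ by
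$$N\rho A^2=\sum_e\min_{c_e}\int(z_ew+\xi-c_e)^2\,dm_e .$$
The first part of (8) follows. Since $m_e\gtrsim m_0$ and $\sum_ez_e=0$,
$$N\rho A^2\gtrsim\sum_e\operatorname{Var}_{m_0}(z_ew+\xi)\ge\operatorname{Var}_{m_0}(w)\sum_ez_e^2 .$$
As $\sum_ez_e^2\ge(n-2)\|\zeta\|_2^2$, this gives $\|\zeta\|_2\lesssim n^{1/2}A$.

Next, $\int w^2dm_e\lesssim\rho$, so $\sum_e\int(\xi-c_e)^2dm_e\lesssim N\rho A^2$ for the minimizing $c_e$. With $c_*=\int\xi\,dm_0$, Jensen's inequality gives $(c_e-c_*)^2\lesssim\int(\xi-c_e)^2dm_e$. Also $m_e(\mathbb R)\lesssim1$ and $\sum_em_e\gtrsim Ne^{-2\tau|w|}\nu$. Hence
$$\int(\xi-c_*)^2e^{-2\tau|w|}\,d\nu\lesssim\rho A^2 .$$

If $\nu\{0\}\ge1/2$, this bound survives replacing $c_*$ by $\xi(0)$, and we make that replacement. Otherwise $\rho\gtrsim1$ by (9). In either case $|c_*|\lesssim1$, and Cauchy–Schwarz with (9) gives
$$\int|\xi-c_*|\,e^{(\gamma+3\tau)|w|}\,d\nu\lesssim\rho A. \tag{11}$$
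By (10), $|e^{\xi-c_*}-1|\lesssim|\xi-c_*|e^{\tau|w|}$. With (5) and (11), this gives $\|e^{-c_*}H-\bar G\|_{**}\lesssim\rho A$. In particular $|e^{-c_*}-1|\lesssim\rho A$, and so $\|H-\bar G\|_{**}\lesssim\rho A$.

**Step 3. Slope.** Let $\bar p(w)=N^{-1}\sum_ee^{\bar\pi_ew-\kappa_{\bar G}(\bar\pi_e)}$. Since $\bar p\,\bar G$ is a probability measure,
$$\ell'(0)-S^\top\zeta=N\int(\xi-c_*)\Big(1-\frac{\bar p}{Zp^*}\Big)d\nu .$$
By Lemma 2(i), $Z=1+O(\delta^2)$ and $\kappa_{\bar G}=\kappa_G+O(\delta^2)$ on $I$. The function $s\mapsto p_s(w)$ and its first two derivatives are $\lesssim V(w)e^{2\tau|w|}$ on $I$.

Expand $p_{\bar\pi_e}(w)$ about $\pi_e$ and apply Lemma 2(ii) to the linear term. This gives
$$|\bar p-Zp^*|\lesssim(n^{-1/2}\delta+\delta^2)\,V(w)e^{2\tau|w|}.$$
By (5), $|1-\bar p/(Zp^*)|\lesssim\delta^2e^{(\gamma+2\tau)|w|}$. Now (11) gives the second part of (8).

#### Model T

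Put $\eta_0=e^{-M}\rho/100$, and call $(i,j)$ *bad* if $i=j$ or $J_{ij}<\eta_0$. In the notation of Section 6.1, $J_e<\eta_0$ forces $u\le2\eta_0$, or $l\ge1-2\eta_0$, or $u-l>1-4\eta_0$. The last case is impossible, since no atom of $a_e$ exceeds $1-e^{-M}\rho$. So an edge is bad with probability at most $4\eta_0\le0.04$. With high probability, each row and each column has at most $n/10$ bad entries. Also $K\ge2$, by Lemma 2(i).

Write $H_k=H(w_k)$ and $\bar G_k=\bar G(w_k)$, with $H_0=\bar G_0=0$. Put
$$\Delta_k=\bar G_k-\bar G_{k-1}\asymp N_k/N,\qquad\sigma_k=\bar G_k(1-\bar G_k)\lesssim\rho,\qquad\xi_0=\xi_K=0 .$$

**Step 1. A crude bound on $H$.** With $q_e=q_{\pi_e^1}$,
$$\ell(\bar\theta+\zeta,H)=\sum_k\sum_{e\in C_k}\big\{\log(H_k-H_{k-1})+\pi_e^1-\log q_e(H_k)-\log q_e(H_{k-1})\big\}. \tag{12}$$
Since $q_e$ is affine, the likelihood equation for $H_k$ reads
$$\frac1{H_k-H_{k-1}}\sum_{e\in C_k}\frac{q_e(H_{k-1})}{q_e(H_k)}=\frac1{H_{k+1}-H_k}\sum_{e\in C_{k+1}}\frac{q_e(H_{k+1})}{q_e(H_k)} .$$

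Let $\phi(s,u)=\partial_u\log q_s(u)$. It is monotone in $s$, and $\int_0^1|\phi(s,u)|\,du=|s|$. By the last display, $\log\{N_k/(H_k-H_{k-1})\}$ changes between $k$ and $k+1$ by at most
$$\int_{H_{k-1}}^{H_{k+1}}\{|\phi(M+1,u)|+|\phi(-M-1,u)|\}\,du .$$
Its total variation in $k$ is therefore at most $4(M+1)$. Both $N_k/N$ and $H_k-H_{k-1}$ sum to one, so
$$H_k-H_{k-1}\asymp\Delta_k,\qquad e^{|\xi_k|}\lesssim1. \tag{13}$$

Let $k_0$ satisfy $\bar G_{k_0-1}<1/2\le\bar G_{k_0}$, and let $k_*$ be whichever of $k_0-1$ and $k_0$ has the larger $\sigma_k$. Subtract $\xi_{k_*}$ from $\xi_1,\dots,\xi_{K-1}$ and from $\zeta_1,\dots,\zeta_n$. This is an equivalent parameter. It satisfies (13), $e^{|\pi_e^1|}\lesssim1$, $\xi_{k_*}=0$ and $\sum_j\zeta_{n+j}=0$.

**Step 2. Curvature.** The function $-\log(1-e^{-d})$ has decreasing second derivative. At $d=\bar\omega_k-\bar\omega_{k-1}$ that derivative equals $\sigma_k\sigma_{k-1}/\Delta_k^2$. By (13) it has the same order at $t=1$, and hence along the whole segment. By (7), the first part of (8) therefore holds with
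$$N\rho A^2=\sum_k\sum_{e\in C_k}\big\{\sigma_k(\xi_k-z_e)^2+\sigma_{k-1}(\xi_{k-1}-z_e)^2\big\}+N\sum_k\frac{\sigma_k\sigma_{k-1}}{\Delta_k}(\xi_k-\xi_{k-1})^2. \tag{14}$$

We claim that
$$\sigma_k\xi_k^2\lesssim\rho A^2\quad\text{for all }k. \tag{15}$$
For $k\in\{k_0-1,k_0\}$ it suffices to bound $\min(\sigma_{k_0},\sigma_{k_0-1})(\xi_{k_0}-\xi_{k_0-1})^2$. If $\Delta_{k_0}\ge1/4$, then $N_{k_0}\gtrsim N$, and the first sum in (14) gives the bound. Otherwise both values of $\sigma$ are at least $3/16$, and the second sum gives it.

For $1\le k<k_0-1$, Cauchy–Schwarz gives
$$(\xi_k-\xi_{k_0-1})^2\le\rho A^2\sum_{l=k+1}^{k_0-1}\frac{\Delta_l}{\sigma_l\sigma_{l-1}}\le4\rho A^2\sum_{l=k+1}^{k_0-1}\Big(\frac1{\bar G_{l-1}}-\frac1{\bar G_l}\Big)\le\frac{4\rho A^2}{\sigma_k},$$
and $\sigma_k\le\sigma_{k_0-1}$. The case $k>k_0$ is symmetric. This proves (15).

By (14) and (15), $\sum_k\sum_{e\in C_k}(\sigma_k+\sigma_{k-1})z_e^2\lesssim N\rho A^2$. If $e\in C_k$ is not bad, then $\sigma_k+\sigma_{k-1}\gtrsim\rho$, because $\|\bar G-G\|_*\lesssim\rho\delta^2$. Since $\sum_j\zeta_{n+j}=0$,
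$$\sum_{e\text{ not bad}}z_e^2\ge n\|\zeta\|_2^2-2\sum_{(i,j)\text{ bad}}(\zeta_i^2+\zeta_{n+j}^2)\ge\tfrac45n\|\zeta\|_2^2 .$$
Hence $\|\zeta\|_2\lesssim n^{1/2}A$.

To bound $H-\bar G$, put $s_k=\mu'(\bar\omega_k+t\xi_k)\asymp\sigma_k$ and $g_k=s_k\xi_k$. Thus $g_k$ is the derivative in $t$ of the baseline distribution function at $w_k$, and $g_0=g_K=0$. Applying (15) to whichever of $k-1$ and $k$ has the larger $s$, we get
$$|g_k-g_{k-1}|\lesssim(\sigma_k\sigma_{k-1})^{1/2}|\xi_k-\xi_{k-1}|+\rho^{1/2}A\,\big|s_k^{1/2}-s_{k-1}^{1/2}\big| .$$

Sum this over $k\ne k_0$. For the first term, use Cauchy–Schwarz, (14) and $\sum_{k\ne k_0}\Delta_k\le4\sigma_{k_*}\lesssim\rho$. For the second, use that $s_k$ is unimodal in $k$ and $s_k\lesssim\rho$. For $k=k_0$, (15) gives $|g_{k_0}|+|g_{k_0-1}|\lesssim\rho A$ directly. Altogether,
$$\sum_k|g_k-g_{k-1}|\lesssim\rho A. \tag{16}$$
Integrating over $t$ gives $\|H-\bar G\|_{**}\lesssim\rho A$.

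**Step 3. Slope.** Differentiate the log-likelihood in the form (12) at $t=0$, and use $N_k/(N\Delta_k)=Zp^*(w_k)$. This gives
$$\ell'(0)-S^\top\zeta=N\sum_k(g_k-g_{k-1})R(w_k),$$
$$R(w)=Zp^*(w)-\frac1N\sum_e\big[\phi(\bar\pi_e,\bar G(a_e))1\{a_e\ge w\}+\phi(\bar\pi_e,\bar G(a_e-))1\{a_e>w\}\big].$$

We make three replacements in $R$, each with error $O(\delta^2)$ uniformly in $w$. First replace $(Z,\bar G)$ by $(1,G)$, using Lemma 2(i). Next replace $\bar\pi_e$ by $\pi_e$, using Taylor's formula and Lemma 2(ii) for the linear term. Finally replace the sum by its expectation, using (6).

To compute the expectation, fix $s$ and put $f(w)=1/q_s(G(w))$ and $f_-(w)=f(w-)$. Then $df=-(1-e^s)ff_-\,dG$, $p_s=e^sff_-$ and $\phi(s,G(w))=(1-e^s)f(w)$. Since $(f+f_-)\,df=d(f^2)$ and $f(\infty)=1$, the expectation of the bracket when $\pi_e=s$ is
$$-e^s\Big\{\int_{[w,\infty)}f\,df+\int_{(w,\infty)}f_-\,df\Big\}=-e^s\{1-f(w)f_-(w)\}=p_s(w)-e^s .$$
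Hence $R(w)=N^{-1}\sum_ee^{\pi_e}+O(\delta^2)$. The leading term does not depend on $w$, and $\sum_k(g_k-g_{k-1})=0$. So (16) gives the second part of (8). ∎

### 6.4 Proof of Lemma 4

A *block* is a single coordinate of $\theta$, except that in the restricted problem the $r$ tested coordinates form one block. We consider only $\zeta$ that are constant on blocks. By (3), its column version and the definition of $\tilde x$, every block $\mathcal B$ satisfies
$$\Big|\sum_{i\in\mathcal B}S_i\Big|\lesssim|\mathcal B|\,D\delta^2. \tag{17}$$

Maximize $\ell(\bar\theta+\zeta,H)$ over such admissible $\zeta$ and over $H\in\mathcal G$. The maximum is attained: up to equivalence $\zeta$ ranges over a compact set, and $\ell\to-\infty$ when an atom of $H$ tends to zero. The maximum is at least $\ell(\bar\theta,\bar G)$.

Apply Lemma 3 to a maximizer. By (17), $|S^\top\zeta|\lesssim D\delta^2\|\zeta\|_1\lesssim N\rho\delta^2A$, and so $A\lesssim\delta^2$. Therefore
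$$\|\zeta\|_1\lesssim n\delta^2,\qquad\|H-\bar G\|_{**}\lesssim\rho\delta^2,\qquad\|\zeta\|_\infty\le\tau/4+C\delta^2 .$$
By Lemma 1 and Lemma 2(i), at the maximizer we then have, for every $i\le2n$,
$$\frac{\partial\ell}{\partial\theta_i}=S_i-D_i\zeta_i+O(\rho\|\zeta\|_1+n\rho\delta^2)=S_i-D_i\zeta_i+O(D\delta^2),\qquad D_i\gtrsim D. \tag{18}$$

Suppose that in one half of $\zeta$ the maximum minus the minimum equals $\tau/4$. A block with the largest value in that half can be lowered without losing admissibility, so its summed derivative is nonnegative. By (17) and (18), that value is at most $C\delta^2$. Likewise the smallest value is at least $-C\delta^2$. This is a contradiction for large $n$.

The maximizer is therefore interior, and by concavity it is a global maximizer. All block derivatives vanish there, so (17) and (18) give $\|\zeta\|_\infty\lesssim\delta^2$. ∎

## References

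Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Fienberg, S. E. and Wasserman, S. (1981). Comment on Holland and Leinhardt (1981). *J. Amer. Statist. Assoc.* 76, 54–57.

Hillar, C. and Wibisono, A. (2013). Maximum entropy distributions on graphs. arXiv:1301.3321.

Holland, P. W. and Leinhardt, S. (1981). An exponential family of probability distributions for directed graphs. *J. Amer. Statist. Assoc.* 76, 33–50.

Huang, A. (2014). Joint estimation of the mean and error distribution in generalized linear models. *J. Amer. Statist. Assoc.* 109, 186–196.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kent, J. T. (1982). Robust properties of likelihood ratio tests. *Biometrika* 69, 19–27.

Li, C., Tian, Y., Zeng, D. and Shepherd, B. E. (2023). Asymptotic properties for cumulative probability models for continuous outcomes. arXiv:2206.14426.

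Luo, X. and Tsai, W. Y. (2012). A proportional likelihood ratio model. *Biometrika* 99, 211–222.

McCullagh, P. (1980). Regression models for ordinal data. *J. R. Stat. Soc. B* 42, 109–142.

Muris, C., Pakel, C. and Zhang, Q. (2025). Dyadic data with ordered outcome variables. arXiv:2507.16689.

Murphy, S. A. (1994). Consistency in a proportional hazards model incorporating a random effect. *Ann. Statist.* 22, 712–731.

Murphy, S. A., Rossini, A. J. and van der Vaart, A. W. (1997). Maximum likelihood estimation in the proportional odds model. *J. Amer. Statist. Assoc.* 92, 968–976.

Murphy, S. A. and van der Vaart, A. W. (1997). Semiparametric likelihood ratio inference. *Ann. Statist.* 25, 1471–1509.

Ning, Y., Zhao, T. and Liu, H. (2017). A likelihood ratio framework for high-dimensional semiparametric regression. *Ann. Statist.* 45, 2299–2327.

Pan, L., Wang, Q. and Yan, T. (2025). Testing degree heterogeneity in directed networks. arXiv:2502.09865.

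Rathouz, P. J. and Gao, L. (2009). Generalized linear models with unspecified reference distribution. *Biostatistics* 10, 205–218.

Williams, D. A. (1976). Improved likelihood ratio tests for complete contingency tables. *Biometrika* 63, 33–37.

Yan, T., Leng, C. and Zhu, J. (2016). Asymptotics in directed exponential random graph models with an increasing bi-degree sequence. *Ann. Statist.* 44, 31–57.

Yan, T., Li, Y., Xu, J., Yang, Y. and Zhu, J. (2025). Likelihood ratio tests in random graph models with increasing dimensions. arXiv:2311.05806.

Yan, T., Zhao, Y. and Qin, H. (2015). Asymptotic normality in the maximum entropy models on graphs with an increasing number of parameters. *J. Multivariate Anal.* 133, 61–76.
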